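# A short proof of the local superlinear convergence of a semismooth Newton method under second order sufficiency and strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casas proved the local superlinear convergence of a semismooth Newton method for box-constrained problems in $L^p$, $2\le p<\infty$, over a finite measure space. The objective is the sum of a Tikhonov term and a functional with a $C^1$ gradient into $L^\infty$ and a compact Hessian, and the solution satisfies the no-gap second order sufficient condition and strict complementarity. We give a shorter proof of this theorem. Strict complementarity makes the Newton operators converge in operator norm at the solution, so their invertibility has to be checked only at that point, where it follows from the Fredholm alternative. No coercivity estimate, passage from $L^2$ to $L^p$ estimates, or semismooth calculus is needed.

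**Key words.** semismooth Newton method, strict complementarity, second order conditions, Fredholm alternative

**MSC codes.** 49M15, 49K27, 65J15

## 1. Introduction.

We consider the problem

$$\text{(P)}\qquad \min_{\alpha\le u\le\beta\ \text{a.e.}}\ J(u):=\mathcal J(u)+\frac\kappa2\|u\|_{L^2(X)}^2,$$

where $(X,\mathcal S,\mu)$ is a measure space of finite positive measure, $\kappa>0$, $-\infty\le\alpha<\beta\le+\infty$, and $\mathcal J$ is a $C^2$ functional on an open subset of $L^p(X)$, $2\le p<\infty$. Casas [2, Corollary 2.7] showed, under regularity and compactness hypotheses on $\mathcal J$, that a semismooth Newton method converges locally and superlinearly to any stationary point satisfying the no-gap second order sufficient condition and strict complementarity. The result covers many control problems for nonlinear partial differential equations [2, section 3]. Particular elliptic problems are studied in [3, 4].

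The only earlier proof of this abstract theorem known to us is the one in [2]. It first shows, by contradiction and weak convergence, that the Hessian is coercive on an enlarged critical cone, and transfers this estimate to nearby points and their inactive sets. It then solves each Newton system variationally in $L^2$, bounds the solution in $L^2$, and lifts the bound to $L^p$. Finally, it invokes the semismoothness theory and the abstract convergence theorem of [12]. The later analysis of an SQP method for (P) also relies on enlarged cones and bootstrapping [5, Lemma 2.7 and Theorem 3.3].

Our purpose is to prove the full theorem without these steps. Near the solution, the kinks of the projection matter only on a set of small measure. The derivative of the gradient takes values in $L^\infty$, so such a set contributes little *in operator norm*. Hence the Newton operators are small perturbations of a single operator. That operator is the identity minus a compact one, and the second order condition makes it injective. The classical argument for Newton's method then applies.

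The ingredients have precedents. In finite dimensions, it is known that strict complementarity makes the projection equation locally smooth and that second order conditions exclude a kernel of its Jacobian; see [8] and the references there. Newton-like methods for projected compact fixed point equations go back at least to Kelley and Sachs [9]. Estimating the Newton remainder by isolating the points close to a kink is a standard technique [6, 7, 12], and Lemma 2.1(b) below is a known estimate, which we reprove. Schiela [11] gave a concise treatment of such remainders through the continuity of superposition operators; see also [10, Proposition 7]. Our contribution is to use the same small set to control the Newton operators themselves, which replaces the invertibility analysis of [2].

Section 2 contains the hypotheses, the algorithm and the complete proof. Section 3, which is not needed for that proof, treats the variant without strict complementarity noted in [2, Remark 2.8] and discusses the compactness hypothesis.

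## 2. Convergence of the semismooth Newton method for (P).

We first state the hypotheses and then analyze the method. We write $L^q=L^q(X)$, with norm $\|\cdot\|_q$, and $\langle v,w\rangle=\int_Xvw\,\mathrm d\mu$. Balls $B_\rho(u)$ and operator norms $\|\cdot\|$ refer to $L^p$. For a measurable set $S$, we identify $L^2(S)$ with the functions in $L^2$ that vanish outside $S$.

Three textbook facts will be used; see, e.g., [1, Chapter 6] for the first and the third.

- **(F1)** If $K$ is a compact operator on a Banach space and $I-K$ is injective, then $I-K$ is an isomorphism (Fredholm alternative).
- **(F2)** If $A$ is an isomorphism and $\|B-A\|\le 1/(2\|A^{-1}\|)$, then $B$ is an isomorphism and $\|B^{-1}\|\le2\|A^{-1}\|$ (Neumann series).
- **(F3)** If the supremum of the Rayleigh quotient of a compact self-adjoint operator on a Hilbert space is positive, then it is an eigenvalue.

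### 2.1. Hypotheses on (P).

Let $\mathcal J$ be of class $C^2$ on an open set $\mathcal A\subset L^p$ containing the feasible functions. We assume the following.

**(H1)** There is a $C^1$ map $\Phi:\mathcal A\to L^\infty$ with $\mathcal J'(u)v=\langle\Phi(u),v\rangle$ for all $u\in\mathcal A$ and $v\in L^p$.

**(H2)** For each $u\in\mathcal A$, the operator $\Phi'(u)$ extends to a compact operator from $L^2$ to $L^p$.

In [2] it is also assumed that this extension depends continuously on $u$, and that $\alpha$ and $\beta$ are finite when $p>2$. We need neither assumption.

Put $T=-\Phi/\kappa$, and let $P$ be the projection of $\mathbb R$ onto $[\alpha,\beta]$, applied pointwise to functions. By (H1),

$$J''(u)(v,w)=\kappa\,\langle v-T'(u)v,\,w\rangle. \tag{2.1}$$

By (H2) and density, this formula extends $J''(u)$ to a symmetric continuous bilinear form on $L^2$. We abbreviate $J''(u)(v,v)$ to $J''(u)v^2$.

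Fix $\bar u\in\mathcal A$ and set $\bar y=T(\bar u)$, so that $\kappa\bar u+\Phi(\bar u)=\kappa(\bar u-\bar y)$. The critical cone $C_{\bar u}$ consists of the $v\in L^2$ such that, almost everywhere, $v\ge0$ where $\bar u=\alpha$, $v\le0$ where $\bar u=\beta$, and $v=0$ where $\kappa\bar u+\Phi(\bar u)\ne0$.

**(H3)** The point $\bar u$ satisfies the first order condition, the no-gap second order sufficient condition, and strict complementarity:

$$\bar u=P(\bar y), \tag{2.2}$$

$$J''(\bar u)v^2>0\quad\forall v\in C_{\bar u}\setminus\{0\}, \tag{2.3}$$

$$\mu\big(\{\bar u\in\{\alpha,\beta\}\ \text{and}\ \kappa\bar u+\Phi(\bar u)=0\}\big)=0. \tag{2.4}$$

In view of (2.2), the set in (2.4) is $\{\bar y\in\{\alpha,\beta\}\}$. Thus (2.4) says that

$$d:=\min\{|\bar y-\alpha|,|\bar y-\beta|\}>0\quad\text{a.e.}, \tag{2.5}$$

where an infinite bound is at infinite distance from $\bar y$.

### 2.2. The method and its convergence.

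For $u\in\mathcal A$, let $\chi_u$ be the characteristic function of the inactive set $\mathbb I_u=\{\alpha<T(u)<\beta\}$, and define

$$\mathcal F(u)=u-P(T(u)),\qquad K_uv=\chi_u\,T'(u)v,\qquad M_u=I-K_u.$$

By (H2) and the embedding $L^p\subset L^2$, the operator $K_u$ is compact both on $L^p$ and on $L^2$. The semismooth Newton iteration for $\mathcal F(u)=0$ is

$$u_{j+1}=u_j-M_{u_j}^{-1}\mathcal F(u_j). \tag{2.6}$$

In [2, Algorithm 2] the step is computed from a quadratic problem. In our notation that algorithm reads as follows.

> **Algorithm 1.** Given $u_0\in\mathcal A$, for $j=0,1,\dots$:
>
> 1. Set $\chi_j=\chi_{u_j}$, $\ w_j=-\mathcal F(u_j)$, and $\eta_j=\chi_jw_j+T'(u_j)\big((1-\chi_j)w_j\big)$.
> 2. Find the solution $z_j$ of
> $$(Q_j)\qquad\min_{z\in L^2(\mathbb I_{u_j})}H_j(z):=\frac1{2\kappa}J''(u_j)z^2-\langle\eta_j,z\rangle.$$
> 3. Set $u_{j+1}=u_j+(1-\chi_j)w_j+z_j$.

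We begin with the two consequences of (2.5) on which the proof rests.

**Lemma 2.1.** *Assume* (H1), (2.2) *and* (2.4). *As $u\to\bar u$ in $L^p$,*

(a) $\|K_u-K_{\bar u}\|\to0$;

(b) *the remainder $r(u):=M_u(u-\bar u)-\mathcal F(u)$ satisfies $\|r(u)\|_p=o(\|u-\bar u\|_p)$.*

*Proof.* Put $y=T(u)$, $t=\|y-\bar y\|_\infty$, and $N=\{d\le t\}$. By (H1), $t=O(\|u-\bar u\|_p)$. Since $\mu$ is finite, (2.5) gives $\mu(N)\to0$.

For almost every $x\notin N$, the numbers $y(x)$ and $\bar y(x)$ lie in the same one of the intervals $(-\infty,\alpha)$, $(\alpha,\beta)$, $(\beta,\infty)$, on each of which $P$ is affine. Therefore

$$\chi_u=\chi_{\bar u}\quad\text{and}\quad P(y)-P(\bar y)=\chi_u\,(y-\bar y)\qquad\text{a.e. outside }N. \tag{2.7}$$

The first identity yields

$$\|(K_u-K_{\bar u})v\|_p\le\mu(X)^{1/p}\,\|(T'(u)-T'(\bar u))v\|_\infty+\mu(N)^{1/p}\,\|T'(\bar u)v\|_\infty .$$

Taking the supremum over $\|v\|_p\le1$ and using (H1), we obtain (a).

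For (b), we use $\bar u=P(\bar y)$ to write

$$r(u)=\big[P(y)-P(\bar y)-\chi_u(y-\bar y)\big]+\chi_u\big[T(u)-T(\bar u)-T'(u)(u-\bar u)\big]. \tag{2.8}$$

The first bracket is bounded by $2t$ and vanishes outside $N$, so its $L^p$ norm is at most $2t\,\mu(N)^{1/p}=o(\|u-\bar u\|_p)$. The second bracket is $o(\|u-\bar u\|_p)$ in $L^\infty$, because $T$ is of class $C^1$. ∎

The case $s=1$ of the next result is [2, Theorem 2.6]. The other values of $s$ serve only to show that $(Q_j)$ has a minimizer.

**Theorem 2.2.** *Assume* (H1)–(H3). *There are $\rho>0$ and $C>0$ such that $B_\rho(\bar u)\subset\mathcal A$ and, for all $u\in B_\rho(\bar u)$ and $s\in[0,1]$, the operator $I-sK_u$ is an isomorphism of $L^p$ with $\|(I-sK_u)^{-1}\|\le C$.*

*Proof.* Let $0<s\le1$, and let $v\in L^p$ satisfy $v=sK_{\bar u}v$. Then $v$ vanishes outside $\mathbb I_{\bar u}$. On that set $\alpha<\bar u=\bar y<\beta$, so $v\in C_{\bar u}$. Moreover, $\|v\|_2^2=s\langle T'(\bar u)v,v\rangle$, and (2.1) gives

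$$J''(\bar u)v^2=\kappa\,(1-1/s)\,\|v\|_2^2\le0.$$

Hence $v=0$ by (2.3). By (F1), $I-sK_{\bar u}$ is an isomorphism for every $s\in[0,1]$. By (F2) and the compactness of $[0,1]$, the norms of the inverses have a common bound $C_0$.

By Lemma 2.1(a), we can choose $\rho$ so that $\|K_u-K_{\bar u}\|\le1/(2C_0)$ on $B_\rho(\bar u)\subset\mathcal A$. Then (F2) proves the claim with $C=2C_0$. ∎

We can now prove the main theorem, [2, Corollary 2.7].

**Theorem 2.3.** *Assume* (H1)–(H3). *There is $\rho>0$ such that, for every $u_0\in B_\rho(\bar u)\subset\mathcal A$:*

(i) *the sequence* (2.6) *is well defined, stays in $B_\rho(\bar u)$, and converges to $\bar u$ superlinearly in $L^p$;*

(ii) *every problem $(Q_j)$ has a unique solution, and Algorithm 1 generates this same sequence.*

*Proof.* (i) Take $\rho$ and $C$ from Theorem 2.2. By Lemma 2.1(b), we may decrease $\rho$ so that $C\|r(u)\|_p\le\frac12\|u-\bar u\|_p$ on $B_\rho(\bar u)$. If $u_j$ lies in this ball, then $u_{j+1}$ is defined and $u_{j+1}-\bar u=M_{u_j}^{-1}r(u_j)$. Thus

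$$\|u_{j+1}-\bar u\|_p\le C\|r(u_j)\|_p\le\tfrac12\|u_j-\bar u\|_p.$$

By induction, the iterates stay in the ball and converge to $\bar u$. The first inequality and Lemma 2.1(b) then give $\|u_{j+1}-\bar u\|_p=o(\|u_j-\bar u\|_p)$.

(ii) Fix an iterate $u=u_j$ of (2.6) and drop the index $j$. We claim that $J''(u)h^2>0$ for all nonzero $h\in L^2(\mathbb I_u)$. On this space $K_u$ is compact and self-adjoint, and $J''(u)h^2=\kappa\langle h-K_uh,h\rangle$. If the claim failed, (F3) would give $\lambda\ge1$ and $h\ne0$ with $h=\lambda^{-1}K_uh$. Then $h\in L^p$ by (H2), contradicting Theorem 2.2 with $s=1/\lambda$.

Now let $v=M_u^{-1}w$ be the Newton step and put $z=\chi v$. Outside $\mathbb I_u$, the equation $M_uv=w$ reads $v=w$, so $v=(1-\chi)w+z$. Hence, for every $h\in L^2(\mathbb I_u)$,

$$H'(z)h=\langle z-T'(u)z-\eta,\,h\rangle=\langle M_uv-w,\,h\rangle=0 .$$

Therefore $H(z+h)=H(z)+\frac1{2\kappa}J''(u)h^2$. By the claim, $z$ is the unique solution of the quadratic problem, and Algorithm 1 returns $u+v$. ∎

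## 3. Two complements on the hypotheses.

### 3.1. The case without strict complementarity.

It is observed in [2, Remark 2.8] that (2.3) and (2.4) can be replaced by coercivity of $J''(\bar u)$ on the functions that vanish where $|\kappa\bar u+\Phi(\bar u)|>\tau$, for some $\tau>0$. That assumption implies (3.1) below, so the next theorem recovers this variant too. Lemma 2.1(a) is no longer available, and a compactness argument takes its place.

**Theorem 3.1.** *Assume* (H1), (H2), (2.2), *and*

$$J''(\bar u)v^2>0\quad\text{for all nonzero }v\in L^2\text{ that vanish where }\kappa\bar u+\Phi(\bar u)\ne0. \tag{3.1}$$

*Then the conclusions of Theorems 2.2 and 2.3 hold.*

*Proof.* It suffices to establish the conclusions of Lemma 2.1(b) and Theorem 2.2, since the proof of Theorem 2.3 uses (H3) only through them.

Use the notation of Lemma 2.1. If $t<\beta-\alpha$, the second identity in (2.7) also holds where $d=0$. For example, if $\bar y(x)=\alpha$, both sides vanish when $y(x)\le\alpha$, and both equal $y(x)-\alpha$ otherwise. So the first bracket in (2.8) vanishes outside $\{0<d\le t\}$. The measure of this set tends to zero with $t$, and Lemma 2.1(b) follows as before.

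By (F1), it remains to prove that $\|v\|_p\le C\|(I-sK_u)v\|_p$ for all $v\in L^p$, all $s\in[0,1]$, and all $u$ near $\bar u$. If this fails, there are $u_k\to\bar u$, $s_k\in[0,1]$, and $v_k$ with $\|v_k\|_p=1$ such that $v_k-g_k\to0$ in $L^p$, where

$$f_k=T'(u_k)v_k,\qquad g_k=s_k\chi_{u_k}f_k .$$

Along a subsequence, $v_k\rightharpoonup v$ in $L^p$. Then $g_k\rightharpoonup v$, and $f_k\to T'(\bar u)v$ strongly in $L^p$ by (H1) and (H2).

For each $\varepsilon>0$ and all large $k$, the function $g_k$ vanishes where $\operatorname{dist}(\bar y,[\alpha,\beta])>\varepsilon$. Hence $v=0$ where $\bar u\ne\bar y$. Since $g_k^2\le g_kf_k$ pointwise,

$$\|v\|_2^2\le\liminf_k\|g_k\|_2^2\le\lim_k\langle g_k,f_k\rangle=\langle v,T'(\bar u)v\rangle.$$

Thus $J''(\bar u)v^2\le0$, and $v=0$ by (3.1). But then $f_k$, $g_k$, and $v_k$ all tend to zero in $L^p$, which contradicts $\|v_k\|_p=1$. ∎

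### 3.2. The role of (H2).

The proofs of Theorems 2.2 and 2.3(i) use (H2) only to know that $T'(\bar u)$ is compact on $L^p$. This already follows from (H1), by a classical fact whose proof we recall.

**Lemma 3.2.** *Every bounded linear operator $A:L^p\to L^\infty$ is compact as an operator on $L^p$.*

*Proof.* Since $L^p$ is reflexive, it is enough to show that $v_k\rightharpoonup0$ implies $\|Av_k\|_p\to0$. Choose representatives $f_k$ of $Av_k$. For all $x$ outside one null set,

$$\Big|\sum_kc_kf_k(x)\Big|\le\|A\|_{\mathcal L(L^p,L^\infty)}\Big\|\sum_kc_kv_k\Big\|_p$$

holds for all finitely supported rational sequences $(c_k)$, and hence for all finitely supported real ones. For such $x$, the Hahn–Banach theorem provides $\ell_x\in(L^p)^*$ with $\ell_x(v_k)=f_k(x)$ for all $k$. Thus $f_k(x)\to0$. The $f_k$ are bounded in $L^\infty$, so dominated convergence finishes the proof. ∎

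**Corollary 3.3.** *Assume* (H1), (2.2), (2.4), *and $J''(\bar u)v^2>0$ for all nonzero $v\in C_{\bar u}\cap L^p$. Then the conclusions of Theorems 2.2 and 2.3*(i) *hold without* (H2).

*Proof.* Lemma 3.2 gives the compactness of $K_{\bar u}$ on $L^p$, and the proof of Theorem 2.2 applies (2.3) only to functions in $L^p$. Both proofs therefore carry over unchanged. ∎
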